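# Total Variation Thresholds for the Output of Cox/$G_t$/∞ Queues in a Fast Random Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an infinite server queue whose arrival rate, of order $\varepsilon^{-\beta}$, is modulated on the time scale $\varepsilon$ by a random environment. We ask when its departures on a bounded interval can be told apart from the Poisson output of the homogenized queue. The modulation is a bounded function of a stationary Markov process with a spectral gap, and has positive asymptotic variance. For arbitrary time-dependent service laws, we give necessary and sufficient conditions for the total variation distance to tend to 0 or to 1, both quenched (in probability) and annealed. Suppose the queue has run since time $-\infty$, with rates and service laws comparable to time-homogeneous ones. Then the quenched threshold for $\beta$ is the correlation dimension of the service law. The annealed threshold is $(1+d)/2$, where $d$ is the correlation dimension of the law of the difference of two service times, restricted to $[-1,1]$ (both dimensions being assumed to exist). For non-atomic service laws we also compute the distance in both critical windows.

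## 1. Introduction

Queues in a rapidly varying environment are usually approximated by averaging the environment out. Liu, Honnappa, Tindel and Yip [11] studied this approximation for the Cox/$G_t$/∞ queue with arrival intensity $\varepsilon^{-\beta}\lambda(s)\psi(Z_{s/\varepsilon})$. They found that the environment disappears from the Gaussian fluctuations of the number in system when $\beta<1$, and dominates them when $\beta>1$.

The homogenized queue has a further property, which matters in networks: its output is exactly Poisson [12]. In this paper we ask when the true output inherits this property, in the sense that *no function of the departure times* can detect the difference. This is a question about total variation, which a diffusion limit does not answer. It has a quenched form, in which the observer knows the environment, and an annealed form, in which the observer does not.

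We assume throughout that $Z$ is a stationary Markov process with a spectral gap, and that $\psi(Z)$ is bounded with positive asymptotic variance. Our contributions are the following.

1. For arbitrary time-dependent service laws, we give two quantities that determine exactly when the quenched and annealed distances tend to 0 or 1. They do not involve the dynamics of $Z$.

2. For a queue running since $-\infty$ and time-homogeneous up to constant factors, we identify the thresholds $\beta_{\rm que}$ and $\beta_{\rm ann}$ in terms of correlation dimensions (Table 1). If the service law has dimension less than 1, then $\beta_{\rm que}<\beta_{\rm ann}$. Between them, the output is indistinguishable from a Poisson process, yet carries a diverging amount of information about $Z$.

3. We compute the distances in the critical windows, under conditions that cover all non-atomic laws in item 2. They also cover the initially empty queue of [11], for which both thresholds equal 1 whatever the tail exponent.

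| Service law | $\beta_{\rm que}$ | $\beta_{\rm ann}$ |
|---|---|---|
| With an atom | $0$ | $1/2$ |
| Gamma with shape $\tau$ | $\min(2\tau,1)$ | $\min(\frac12+2\tau,1)$ |
| Middle-third Cantor law | $\log_3 2$ | $\frac32\log_3 2$ |
| With a square-integrable density | $1$ | $1$ |

*Table 1. Thresholds under Hypotheses 2.1–2.3. The distance tends to 0 below the threshold and to 1 above it.*

### 1.1. Literature Survey

The model comes from [10, 11]. The exponent 1 also separates two regimes in the annealed central limit theorems of [1, 5]. These are weak limits for the number in system. Whitt [16] proved weak limit theorems for the departures from many busy servers, including Poisson limits. The closest total variation result is that of Zheng, Honnappa and Glynn [17, Theorem 2], which concerns the *input* at $\beta=0$. Their formula keeps the environment inside the absolute value, so in our terminology it gives the limit of the mean quenched distance. Tests of Poisson against Cox processes from independent replicates are studied in [3]. We know of no earlier total variation threshold for the output.

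The transition at $\tau=1/4$ is analogous to Cheridito's transition at Hurst index $3/4$ for mixed fractional Brownian motion [4]. Several of our tools are borrowed:

- truncated second moments of mixture likelihoods [6], and their control by sub-Gaussian bounds [14];
- the identification of a likelihood ratio from its second moment, as in small subgraph conditioning [7];
- operator perturbation for exponential moments of Markov processes [9].

**Notations.** Constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and those denoted $c,C$, never depend on $\varepsilon$ or on the traffic level $n$. The norm $\|\cdot\|_2$ refers to Lebesgue measure, and $I_j=[j\varepsilon,(j+1)\varepsilon)$. The variables $\zeta_i$ are independent standard Gaussians with distribution function $\Phi$, and
$$\Psi(V)=2\Phi(\sqrt V/2)-1 .$$
We write $\mathbf P,\mathbf E$ for the law and expectation of the environment. A prime on a random object refers to an independent copy $Z'$. The standard inequalities between total variation, Hellinger affinity and relative entropy $H$ can be found in [15, Section 2.4].

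## 2. Settings and Results

Throughout, $\varepsilon\to0$ along a sequence and $n=n(\varepsilon)>0$ is arbitrary. The scaling of [11] is $n=\varepsilon^{-\beta}$.

### 2.1. Assumptions

**Hypothesis 2.1 (Environment).** The process $(Z_t)_{t\in\mathbb R}$ is a stationary Markov process in $\mathbb R^d$ with càdlàg paths, marginal $\pi$ and semigroup $S_t$. For some $\gamma>0$,
$$\|S_tf\|_{L^2(\pi)}\le Ce^{-\gamma t}\|f\|_{L^2(\pi)}\quad\text{whenever }\pi(f)=0 .$$
The function $\psi\ge0$ is bounded and Borel, with $\bar\psi=\pi(\psi)>0$. With $\xi_t=\psi(Z_t)/\bar\psi-1$ and $R(t)=\mathbf E[\xi_0\xi_t]$, we have $\sigma^2:=\int_{\mathbb R}R>0$.

This covers irreducible finite chains and Ornstein–Uhlenbeck processes, for any bounded $\psi\ge0$ that is not a.e. constant. It is more restrictive than the ergodicity assumed in [11]. We write $\xi^\varepsilon(s)=\xi_{s/\varepsilon}$.

**Hypothesis 2.2 (Traffic).** Given $Z$, arrivals are Poisson with intensity $n\lambda(s)\psi(Z_{s/\varepsilon})$, where $\lambda\ge0$ is bounded and Borel on $\mathbb R$. A job arriving at time $s$ has an independent service time with law $\nu(s,dr)$. For a fixed $T>0$, the measure
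$$J(ds,dt)=\bar\psi\,\lambda(s)\,ds\;\nu(s,dt-s)\,\mathbf 1_{[0,T]}(t)$$
has finite, positive mass.

An initially empty queue corresponds to $\lambda=0$ on $(-\infty,0)$. The next assumption is needed only to express the thresholds as dimensions.

**Hypothesis 2.3 (Homogeneity up to constants).** We have $\inf_{\mathbb R}\lambda>0$, and there is a probability law $\nu$ on $[0,\infty)$ such that $c\nu\le\nu(s,\cdot)\le C\nu$ for all $s$.

Hypotheses 2.1 and 2.2 are in force everywhere. Let $D$ be the point process of departure times in $[0,T]$. Its quenched law is $\mathsf P_Z$ and its annealed law is $\mathsf P=\mathbf E\mathsf P_Z$. Its law when $\psi$ is replaced by $\bar\psi$ is $\mathsf Q$. We study
$$d_{\rm que}=d_{TV}(\mathsf P_Z,\mathsf Q),\qquad d_{\rm ann}=d_{TV}(\mathsf P,\mathsf Q).$$
Limits of $d_{\rm que}$ are in $\mathbf P$-probability unless stated otherwise.

### 2.2. Different regimes for the output

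Disintegrate $J(ds,dt)=m(dt)\,q_t(ds)$, so that $q_t$ is the law of the arrival time of a job leaving the homogenized queue at time $t$. Set
$$c_\varepsilon(t,t')=(q_t\otimes q_{t'})\{|s-s'|\le\varepsilon\},$$
$$a_\varepsilon=n\int c_\varepsilon(t,t)\,m(dt),\qquad b_\varepsilon=n^2\iint c_\varepsilon(t,t')^2\,m(dt)\,m(dt').$$
We will show that $a_\varepsilon$ governs the quenched problem and $b_\varepsilon$ the annealed one. Two of the critical results also use the condition
$$\eta_\varepsilon:=\operatorname*{ess\,sup}_{t}\,c_\varepsilon(t,t)\longrightarrow0, \tag{2.1}$$
where the essential supremum is taken with respect to $m$.

Let $Af(t)=\int f\,dq_t$. By Jensen's inequality, $A$ is bounded from $L^2(\mathbb R)$ to $L^2(m)$. For $h\in L^2(m)$, the function $A^*h\in L^1\cap L^2$ is the density of $\int h(t)J(\cdot,dt)$, and $\|A^*h\|_\infty\lesssim\|h\|_\infty$. Put $K=A^*A\neq0$. When $K$ is compact, its positive eigenvalues are denoted $\kappa_i$.

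By the marking and mapping theorems, $D$ is Poisson with mean measure $nm$ under $\mathsf Q$, and $n(1+X)m$ under $\mathsf P_Z$, where
$$X=A\xi^\varepsilon,\qquad -1\le X\le C .$$
Write $\langle f,g\rangle=n\int fg\,dm$, with norm $\|\cdot\|$. For bounded $Y\ge-1$, the Poisson law with mean measure $n(1+Y)m$ has $\mathsf Q$-density
$$\mathcal L_Y=e^{-\langle Y,1\rangle}\prod_{t\in D}(1+Y(t)).$$
The Poisson generating functional gives
$$\mathsf Q[\mathcal L_{Y_1}\mathcal L_{Y_2}]=e^{\langle Y_1,Y_2\rangle},\qquad \mathsf Q\big[\sqrt{\mathcal L_Y}\big]=e^{-\frac12\|\sqrt{1+Y}-1\|^2}. \tag{2.2}$$

Let $k(t,t')=\mathbf E[X(t)X(t')]$, and let $\Sigma h(t)=\langle k(t,\cdot),h\rangle$ be the covariance operator of $X$ on $L^2(nm)$. Finally, put
$$q^j(t)=q_t(I_j),\qquad v(t)=\sum_jq^j(t)^2\le c_\varepsilon(t,t),\qquad M_{ij}=\langle q^i,q^j\rangle .$$
Since $|R(t)|\lesssim e^{-\gamma|t|}$, the matrix $\Theta_{ij}=Ce^{-\gamma|i-j|}$, which is bounded on $\ell^2(\mathbb Z)$, satisfies
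$$|k(t,t')|\le\sum_{i,j}\Theta_{ij}\,q^i(t)q^j(t'). \tag{2.3}$$
In particular $k(t,t)\lesssim v(t)$.

The next two statements are proved in the appendices.

**Lemma 2.4.** *Let $f$ be a finite signed measure on $\mathbb R$. Set $F=\int\xi^\varepsilon df$, $F_j=\int_{I_j}\xi^\varepsilon df$, $f_*=\sup_j|f|(I_j)$ and $w=\sum_j\mathbf EF_j^2$. There is $\delta>0$, depending only on $Z$ and $\psi$, such that the following hold.*

*(i) We have $\mathbf EF^2\lesssim w$. For complex $z$ with $|z|f_*\le\delta$,*
$$\mathbf Ee^{zF}=\exp\big(\tfrac12z^2\,\mathbf EF^2+O(|z|^3f_*w)\big).$$

*(ii) We have $\mathbf Ee^{F}\le\exp\big(C\sum_j|f|(I_j)^2\big)$.*

*(iii) If $f=g\,ds$ with $g\in L^1\cap L^2$, then $\mathbf EF^2\lesssim\varepsilon\|g\|_2^2$ and $\mathbf Ee^F\le e^{C\varepsilon\|g\|_2^2}$. For fixed $g$, we have $\varepsilon^{-1/2}F\Rightarrow\mathcal N(0,\sigma^2\|g\|_2^2)$.*

*(iv) For a finite signed measure $\mu$ on $\mathbb R^2$,*
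$$\operatorname{Var}\iint\xi^\varepsilon(s)\xi^\varepsilon(s')\,\mu(ds,ds')\lesssim\sum_{i,j}|\mu|(I_i\times I_j)^2 .$$

**Proposition 2.5.**

*(i) We have $a_\varepsilon\asymp\operatorname{tr}\Sigma\asymp\operatorname{tr}M$ and $b_\varepsilon\asymp\operatorname{tr}\Sigma^2\asymp\operatorname{tr}M^2$.*

*(ii) We have $\|\Sigma\|_{\rm op}+\|M\|_{\rm op}\lesssim n\varepsilon$ and $b_\varepsilon\lesssim\min(a_\varepsilon^2,\,n\varepsilon a_\varepsilon)$.*

*(iii) We have $\operatorname{tr}M/(n\varepsilon)\to\operatorname{tr}K$ and $\operatorname{tr}M^2/(n\varepsilon)^2\to\operatorname{tr}K^2$, both limits lying in $(0,\infty]$.*

*(iv) We have $\operatorname{Var}\|X\|^2\lesssim b_\varepsilon$ and $\operatorname{Var}\langle X,\Sigma X\rangle\lesssim(n\varepsilon)^2b_\varepsilon$.*

Lemma 2.4(ii), applied to multiples of $q_t$, shows that $X(t)$ is sub-Gaussian. Hence
$$\mathbf E|X(t)|^p\le C_p\,v(t)^{p/2}. \tag{2.4}$$
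Lemma 2.4(iii) with $g=A^*1$ shows that $\langle X,1\rangle/(n\sqrt\varepsilon)$ has a nondegenerate Gaussian limit. Hence
$$n\varepsilon\to\infty\quad\Longrightarrow\quad\mathbf P\big(|\langle X,1\rangle|>2\sqrt n\,(n\varepsilon)^{1/4}\big)\to1. \tag{2.5}$$

We will use the following form of the principle of [7] in both critical windows.

**Lemma 2.6.** *Let $P_i\ll Q_i$ be probability measures with densities $\mathcal L_i$, and let $V\in[0,\infty)$. Suppose that there are functions $0\le\tilde{\mathcal L}_i\le\mathcal L_i$ with $Q_i[\tilde{\mathcal L}_i]\to1$ and $\limsup Q_i[\tilde{\mathcal L}_i^2]\le e^V$. Suppose also that some statistics $W_i$ converge in law to $\mathcal N(0,V)$ under $Q_i$ and to $\mathcal N(V,V)$ under $P_i$. Then $d_{TV}(P_i,Q_i)\to\Psi(V)$.*

*Proof.* Let $N\sim\mathcal N(0,V)$ and $g(x)=\min(e^{x-V/2},r)$. Then
$$Q_i[\tilde{\mathcal L}_i\,g(W_i)]=P_i[g(W_i)]+o(1)\to E[e^{N-V/2}g(N)].$$
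Expanding the square gives
$$\limsup Q_i\big[(\tilde{\mathcal L}_i-g(W_i))^2\big]\le E\big[(e^{N-V/2}-g(N))^2\big],$$
and the right side tends to 0 as $r\to\infty$. Since $Q_i|\mathcal L_i-\tilde{\mathcal L}_i|\to0$, it follows that $\frac12Q_i|\mathcal L_i-1|\to\frac12E|e^{N-V/2}-1|=\Psi(V)$. ∎

### 2.3. Outline of Main Results

For a finite measure $\vartheta\ne0$ on $\mathbb R$, let $\mathcal C_\varepsilon(\vartheta)=(\vartheta\otimes\vartheta)\{|x-y|\le\varepsilon\}$. Its correlation dimension is
$$\dim_2\vartheta=\lim_{\varepsilon\to0}\frac{\log\mathcal C_\varepsilon(\vartheta)}{\log\varepsilon}\in[0,1],$$
when the limit exists. Let $\rho$ be the law of the difference of two independent samples from $\nu$, and let $\rho_1$ be its restriction to $[-1,1]$.

**Theorem 2.7.** *Assume Hypotheses 2.1–2.3.*

*(i) The distance $d_{\rm que}$ tends to $0$ (resp. $1$) if and only if $n\,\mathcal C_\varepsilon(\nu)$ tends to $0$ (resp. $\infty$).*

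*(ii) The distance $d_{\rm ann}$ tends to $0$ (resp. $1$) if and only if $n^2\varepsilon\,\mathcal C_\varepsilon(\rho_1)$ tends to $0$ (resp. $\infty$).*

*In particular, if $n=\varepsilon^{-\beta}$ and the dimensions exist, the thresholds are*
$$\beta_{\rm que}=\dim_2\nu,\qquad\beta_{\rm ann}=\frac{1+\dim_2\rho_1}{2}\ \ge\ \frac{1+\beta_{\rm que}}2 .$$
*If $\nu$ has bounded support, $\rho_1$ can be replaced by $\nu*\nu$. Condition (2.1) holds if and only if $\nu$ has no atoms.*

This is deduced in Section 5 from results that do not need Hypothesis 2.3:

1. Quenched analysis: the threshold (Theorem 3.1) and the critical window (Theorem 3.2).
2. Annealed analysis: the threshold (Theorem 4.1) and the critical window (Theorems 4.5 and 4.6).

## 3. Quenched Analysis

### 3.1. The Threshold

**Theorem 3.1.** *We have $d_{\rm que}\to0$ if and only if $a_\varepsilon\to0$, and $d_{\rm que}\to1$ if and only if $a_\varepsilon\to\infty$. If $\sum a_\varepsilon^p<\infty$ along the sequence for some $p\ge1$, then $d_{\rm que}\to0$ almost surely.*

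*Proof.* The affinity $\alpha=\mathsf Q[\sqrt{\mathcal L_X}]$ satisfies $1-\alpha\le d_{\rm que}\le\sqrt{1-\alpha^2}$. Since $|\sqrt{1+X}-1|\asymp|X|$, formula (2.2) gives
$$1-e^{-c\|X\|^2}\le d_{\rm que}\le\big(1-e^{-C\|X\|^2}\big)^{1/2}. \tag{3.1}$$
By Proposition 2.5, $\mathbf E\|X\|^2=\operatorname{tr}\Sigma\asymp a_\varepsilon$ and $\mathbf E\|X\|^4\lesssim a_\varepsilon^2$. The Markov and Paley–Zygmund inequalities then show that $\|X\|\to0$ if and only if $a_\varepsilon\to0$. Markov's inequality also shows that $\|X\|\to\infty$ forces $a_\varepsilon\to\infty$.

Conversely, let $a_\varepsilon\to\infty$. Passing to subsequences, we may assume that $n\varepsilon$ is bounded or tends to infinity. In the first case $\operatorname{Var}\|X\|^2\lesssim a_\varepsilon$, and Chebyshev's inequality gives $\|X\|\to\infty$. In the second case, use $\|X\|\gtrsim|\langle X,1\rangle|/\sqrt n$ and (2.5).

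Finally, Minkowski's inequality and (2.4) give $\mathbf E\|X\|^{2p}\le C_pa_\varepsilon^p$. The last claim follows from the Borel–Cantelli lemma. ∎

For example, in the setting of Theorem 2.7 the convergence is almost surely valid for $n\in\mathbb N$, $\varepsilon=n^{-1/\beta}$ and $0<\beta<\dim_2\nu$.

### 3.2. The Critical Window

**Theorem 3.2.**

*(i) If $\operatorname{tr}K<\infty$ and $n\varepsilon\to\theta\in(0,\infty)$, then*
$$d_{\rm que}\Rightarrow\Psi\Big(\theta\sigma^2\sum_i\kappa_i\zeta_i^2\Big).$$

*(ii) If $\operatorname{tr}K=\infty$ and (2.1) holds, then $d_{\rm que}-\Psi(\operatorname{tr}\Sigma)\to0$ for every choice of $n$.*

Thus the critical distance remains random in case (i), and becomes deterministic in case (ii).

*Proof. Step 1: Reduction to $\|X\|$.* We claim that
$$n\int v^{3/2}\,dm\to0\quad\Longrightarrow\quad d_{\rm que}-\Psi(\|X\|^2)\to0. \tag{3.2}$$
By (2.4), every subsequence has a further subsequence along which $n\int|X|^3dm\to0$ almost surely. Fix such a realization of $Z$. By compactness we may also assume that $\|X\|^2\to V\in[0,\infty]$. The case $V=\infty$ follows from (3.1).

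If $V<\infty$, set $W=\int X\,d(D-nm)$. Its log-characteristic function under $\mathsf Q$ is
$$n\int(e^{izX}-1-izX)\,dm\to-z^2V/2 .$$
Under $\mathsf P_Z$ it is
$$n\int(e^{izX}-1-izX)(1+X)\,dm+iz\|X\|^2\to-z^2V/2+izV .$$
Since $\mathsf Q[\mathcal L_X^2]\to e^V$, Lemma 2.6 proves (3.2).

*Step 2: Proof of (i).* Here $A$ is Hilbert–Schmidt, so $q_t$ has a density $g_t$ with $\int\|g_t\|_2^2\,m(dt)<\infty$. Since $v(t)\le\min(1,\varepsilon\|g_t\|_2^2)$, dominated convergence shows that (3.2) applies.

Let $(e_i)$ be an orthonormal eigenbasis of $AA^*$ in $L^2(m)$. Then
$$\|X\|^2=\sum_i n\Big(\int A^*e_i\,\xi^\varepsilon\,ds\Big)^2 .$$
The nonzero functions $A^*e_i$ are orthogonal, with squared norms $\kappa_i$. By Lemma 2.4(iii) and the Cramér–Wold device, finitely many terms converge jointly to $\theta\sigma^2\kappa_i\zeta_i^2$. The terms with $i>r$ have total mean $O(\sum_{i>r}\kappa_i)$, uniformly in $\varepsilon$. This proves (i).

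*Step 3: Proof of (ii).* By Theorem 3.1 and a subsequence argument, we may assume that $a_\varepsilon$ is bounded. Then $n\int v^{3/2}dm\le\sqrt{\eta_\varepsilon}\,a_\varepsilon\to0$. Proposition 2.5(iii) forces $n\varepsilon\to0$, so $\operatorname{Var}\|X\|^2\lesssim n\varepsilon a_\varepsilon\to0$. We conclude by (3.2). ∎

## 4. Annealed Analysis

The likelihood ratio is now the mixture $\mathcal L=\mathbf E\mathcal L_X$. The linear statistic of Section 3 depends on $Z$, so it is no longer available. A statistic built from pairs of departures takes its place.

### 4.1. The Threshold

**Theorem 4.1.** *We have $d_{\rm ann}\to0$ if and only if $b_\varepsilon\to0$, and $d_{\rm ann}\to1$ if and only if $b_\varepsilon\to\infty$.*

We first prove an upper bound and then construct a test. Given $Z'$, we have $\langle X,X'\rangle=\int\xi^\varepsilon df$ with $f=nA^*X'\,ds$. For this measure $f_*\lesssim n\varepsilon$. Denote by $w(Z')$ the corresponding quantity $w$ of Lemma 2.4.

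**Proposition 4.2 (Entropy bound).** *We have $\mathbf Ew(Z')\lesssim b_\varepsilon$. If $n\varepsilon$ is sufficiently small, then*
$$\log\mathbf E\big[e^{\langle X,X'\rangle}\mid Z'\big]\le\tfrac12\langle X',\Sigma X'\rangle+Cn\varepsilon\,w(Z'), \tag{4.1}$$
*and $H(\mathsf P\,|\,\mathsf Q)\lesssim b_\varepsilon$.*

*Proof.* Here $F_j=\langle A(\xi^\varepsilon\mathbf 1_{I_j}),X'\rangle$, and $|A(\xi^\varepsilon\mathbf 1_{I_j})|\lesssim q^j$. Integrating first in $Z'$ and using (2.3) gives $\mathbf EF_j^2\lesssim(M\Theta M)_{jj}$. The sum over $j$ is $O(\operatorname{tr}M^2)$, which proves the first claim. Inequality (4.1) is Lemma 2.4(i) with $z=1$.

By Jensen's inequality under $\mathsf P_{Z'}$ and (2.2),
$$H(\mathsf P\,|\,\mathsf Q)=\mathbf E\,\mathsf P_{Z'}[\log\mathcal L]\le\mathbf E\log\mathsf Q[\mathcal L_{X'}\mathcal L]=\mathbf E\log\mathbf E\big[e^{\langle X,X'\rangle}\mid Z'\big].$$
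Now apply (4.1), noting that $\mathbf E\langle X',\Sigma X'\rangle=\operatorname{tr}\Sigma^2$. ∎

Write $D=\sum_i\delta_{t_i}$. For a finite measure $\Lambda$, set $\mathcal I_1^\Lambda(h)=\int h\,d(D-\Lambda)$ and
$$\mathcal I_2^\Lambda(k)=\sum_{i\ne j}k(t_i,t_j)-2\sum_i\int k(t_i,\cdot)\,d\Lambda+\iint k\,d\Lambda^{\otimes2}.$$
If $D$ is Poisson with mean measure $\Lambda$, these variables are centered and orthogonal, with variances $\int h^2d\Lambda$ and $2\iint k^2d\Lambda^{\otimes2}$ [8, Chapter 12]. Our test statistic is $U=\mathcal I_2^{nm}(k)$.

**Proposition 4.3 (Pair statistic).** *We have $\mathsf Q[U]=0$ and $\mathsf Q[U^2]=2\operatorname{tr}\Sigma^2$. Moreover, $\mathsf P[U]=\operatorname{tr}\Sigma^2$ and $\operatorname{Var}_{\mathsf P}U\lesssim(1+n\varepsilon)^2b_\varepsilon$.*

*Proof.* The claims under $\mathsf Q$ are immediate. With $\Lambda=n(1+X)m$, direct expansion gives
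$$U=\mathcal I_2^\Lambda(k)+2\,\mathcal I_1^\Lambda(\Sigma X)+\langle X,\Sigma X\rangle. \tag{4.2}$$
The first two terms are centered given $Z$, and the third has mean $\operatorname{tr}\Sigma^2$. By Proposition 2.5, the three variances are respectively $O(b_\varepsilon)$, $O(\operatorname{tr}\Sigma^3)=O(n\varepsilon b_\varepsilon)$ and $O((n\varepsilon)^2b_\varepsilon)$. ∎

*Proof of Theorem 4.1.* We pass freely to subsequences. If $n\varepsilon\to\infty$, then $b_\varepsilon\to\infty$ by Proposition 2.5(iii). In this case consider the event
$$\big|D([0,T])-nm([0,T])\big|>\sqrt n\,(n\varepsilon)^{1/4}.$$
By (2.5) and Chebyshev's inequality, its probability tends to 0 under $\mathsf Q$ and to 1 under $\mathsf P$. So $d_{\rm ann}\to1$. From now on, assume that $n\varepsilon\to\theta<\infty$.

If $b_\varepsilon\to\infty$, Proposition 4.3 shows that the event $\{U>\frac12\operatorname{tr}\Sigma^2\}$ separates the two laws. The same proposition and the Cauchy–Schwarz inequality give
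$$b_\varepsilon^2\asymp(\mathsf P[U]-\mathsf Q[U])^2\le2d_{\rm ann}\big(\mathsf P[U^2]+\mathsf Q[U^2]\big)\lesssim d_{\rm ann}\,(b_\varepsilon+b_\varepsilon^2).$$
Thus $d_{\rm ann}\to0$ implies $b_\varepsilon\to0$. Conversely, $b_\varepsilon\to0$ forces $\theta=0$, and then Proposition 4.2 and Pinsker's inequality give $d_{\rm ann}\lesssim\sqrt{b_\varepsilon}$.

It remains to show that $\limsup d_{\rm ann}<1$ when $b_\varepsilon$ is bounded. If $\theta=0$, use Proposition 4.2 and the inequality $d_{TV}\le1-\frac12e^{-H}$. If $\theta>0$, then $\operatorname{tr}K^2<\infty$ by Proposition 2.5(iii). The claim then follows from Theorem 4.5 below, whose proof does not use the present theorem. ∎

**Remark 4.4.** The mutual information between $Z$ and $D$ equals $\mathbf EH(\mathsf P_Z|\mathsf Q)-H(\mathsf P|\mathsf Q)$. The first term is $\asymp a_\varepsilon$, because
$$H(\mathsf P_Z|\mathsf Q)=n\int\big[(1+X)\log(1+X)-X\big]\,dm\asymp\|X\|^2 .$$
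If $n\varepsilon\to0$, the second term is $O(n\varepsilon a_\varepsilon)$. So for $\beta_{\rm que}<\beta<\beta_{\rm ann}$ the mutual information diverges like $a_\varepsilon$, although $d_{\rm ann}\to0$. This is the kind of situation studied in covert communication [2].

### 4.2. The Critical Window: Case $\operatorname{tr}K^2<\infty$

**Theorem 4.5.** *If $\operatorname{tr}K^2<\infty$ and $n\varepsilon\to\theta\in(0,\infty)$, then*
$$d_{\rm ann}\to d_{TV}\Big(\bigotimes_i\mathcal N(0,1+\theta\sigma^2\kappa_i),\ \bigotimes_i\mathcal N(0,1)\Big)\in(0,1).$$

*Proof.* Take a dyadic partition of $[0,T]$, and let $E_i$ be its cells of positive $m$-measure. Let $\Pi$ be the orthogonal projection of $L^2(m)$ onto the span of the functions $e_i=\mathbf 1_{E_i}/\sqrt{m(E_i)}$. Then $\Pi\to I$ strongly as the partition is refined. Put $Y=\Pi X\ge-1$, and let $\mathsf P^\Pi$ be the law with $\mathsf Q$-density $\mathbf E\mathcal L_Y$.

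*Step 1: Replacing $X$ by $Y$.* The Hilbert–Schmidt operators $K$ and $A^*\Pi A$ have kernels $u$ and $u^\Pi$. These are also integrable, since $u$ is the density of $\int q_t\otimes q_t\,m(dt)$ and $u^\Pi=\sum_iA^*e_i\otimes A^*e_i$. We have $\|u^\Pi\|_2\le\|u\|_2$, and
$$\|u-u^\Pi\|_2=\|(I-\Pi)AA^*(I-\Pi)\|_{HS}\to0$$
under refinement. Moreover,
$$\langle X,X'\rangle=n\iint u\;\xi^\varepsilon\otimes\xi'^\varepsilon,\qquad\langle X,Y'\rangle=\langle Y,Y'\rangle=n\iint u^\Pi\;\xi^\varepsilon\otimes\xi'^\varepsilon .$$
Two applications of Lemma 2.4(iii) give
$$\mathbf E\big(\langle X,X'\rangle-\langle Y,Y'\rangle\big)^2\lesssim\|u-u^\Pi\|_2^2 . \tag{4.3}$$

Write $(u\xi^\varepsilon)(s)=\int u(s,s')\xi^\varepsilon(s')\,ds'$, and for $r>0$ define
$$G=\big\{n^2\varepsilon\big(\|u\xi^\varepsilon\|_2^2+\|u^\Pi\xi^\varepsilon\|_2^2\big)\le r\big\}.$$
By Lemma 2.4(iii), $\mathbf P(G^c)\lesssim1/r$. By the same lemma, on $G'$ the conditional expectations of $e^{2\langle X,X'\rangle}$ and $e^{2\langle Y,Y'\rangle}$ given $Z'$ are at most $e^{Cr}$. Using (2.2), the bound $|e^x-e^y|\le|x-y|(e^x+e^y)$, the Cauchy–Schwarz inequality and (4.3), we get
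$$\mathsf Q\Big[\big(\mathbf E[(\mathcal L_X-\mathcal L_Y)\mathbf 1_G]\big)^2\Big]=\mathbf E\Big[\mathbf 1_G\mathbf 1_{G'}\big(e^{\langle X,X'\rangle}-e^{\langle Y,Y'\rangle}\big)\Big]\lesssim e^{Cr}\|u-u^\Pi\|_2 .$$
Therefore
$$d_{TV}(\mathsf P,\mathsf P^\Pi)\lesssim r^{-1}+e^{Cr}\|u-u^\Pi\|_2^{1/2}.$$
Choosing $r$ first and then $\Pi$, we see that this distance tends to 0 under refinement, uniformly in $\varepsilon$.

*Step 2: A fixed partition.* By Lemma 2.4(iii), the vector with entries $y_i^\varepsilon=\sqrt n\int Xe_i\,dm$ converges in law to a centered Gaussian vector $y$ with covariance $\Gamma^\Pi=\theta\sigma^2\,\Pi AA^*\Pi$. Under $\mathsf Q$, the standardized counts $\zeta_i^\varepsilon$ of the cells converge in law to $\zeta_i$. The likelihood
$$\mathcal L_Y=\prod_ie^{-\sqrt{nm(E_i)}\,y_i^\varepsilon}\Big(1+\frac{y_i^\varepsilon}{\sqrt{nm(E_i)}}\Big)^{D(E_i)}$$
depends only on $(y^\varepsilon,\zeta^\varepsilon)$.

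Realize the two convergences almost surely on the two factors of a product space. Then $\mathcal L_Y\to e^{y\cdot\zeta-|y|^2/2}$ almost surely. All these variables have mean 1, so Scheffé's lemma gives convergence in $L^1$. Integrating out the first factor yields
$$d_{TV}(\mathsf P^\Pi,\mathsf Q)\to d_{TV}\big(\mathcal N(0,I+\Gamma^\Pi),\mathcal N(0,I)\big).$$

*Step 3: Refinement.* Consider the centered Gaussian processes indexed by $L^2(m)$ with covariances $I+\theta\sigma^2AA^*$ and $I$. The two limit laws of Step 2 are their restrictions to the range of $\Pi$. These ranges increase to a dense subspace. By martingale convergence, the distances increase to the distance between the two processes. In an eigenbasis of $AA^*$, this is the stated limit. It is positive because $K\ne0$. It is less than 1 by Kakutani's theorem, because $\sum\kappa_i^2<\infty$. ∎

### 4.3. The Critical Window: Case $\operatorname{tr}K^2=\infty$

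**Theorem 4.6.** *If $\operatorname{tr}K^2=\infty$ and (2.1) holds, then for every choice of $n$,*
$$d_{\rm ann}-\Psi\big(\tfrac12\operatorname{tr}\Sigma^2\big)\to0 .$$

We use the following case of a theorem of Peccati and Taqqu [13, Theorem 2]. Consider a sequence of finite measures $\Lambda$ on $[0,T]$ and bounded symmetric kernels $k$, with $\iint k^2d\Lambda^{\otimes2}\to c\in(0,\infty)$. Suppose that the three quantities
$$\iint k^4\,d\Lambda^{\otimes2},\qquad\int\Big(\int k(t,\cdot)^2d\Lambda\Big)^2\Lambda(dt),\qquad\iint\Big(\int k(t,\cdot)k(t',\cdot)\,d\Lambda\Big)^2\Lambda(dt)\Lambda(dt') \tag{4.4}$$
tend to 0. If $D$ is Poisson with mean measure $\Lambda$, then $\mathcal I_2^\Lambda(k)\Rightarrow\mathcal N(0,2c)$. In [13] the control measure is fixed and non-atomic. To reduce to that case, pull $k$ back to an interval of $\mathbb R_+$, with Lebesgue measure, by the quantile map of $\Lambda$.

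*Proof of Theorem 4.6.* By Theorem 4.1 and a subsequence argument, we may assume that $\frac12\operatorname{tr}\Sigma^2\to V\in(0,\infty)$. Proposition 2.5(iii) then gives $n\varepsilon\to0$. We check the conditions of Lemma 2.6 with $W=U/2$.

*Step 1: Second moment.* Set
$$G=\big\{w(Z)\le(n\varepsilon)^{-1/2},\ \ \langle X,\Sigma X\rangle\le\operatorname{tr}\Sigma^2+(n\varepsilon)^{1/2}\big\},\qquad\tilde{\mathcal L}=\mathbf E[\mathcal L_X\mathbf 1_G].$$
By Propositions 4.2 and 2.5(iv), $\mathsf Q[\tilde{\mathcal L}]=\mathbf P(G)\to1$. By (2.2) and (4.1),
$$\mathsf Q[\tilde{\mathcal L}^2]\le\mathbf E\big[\mathbf 1_{G'}e^{\langle X,X'\rangle}\big]\le\exp\big(\tfrac12\operatorname{tr}\Sigma^2+C\sqrt{n\varepsilon}\big)\to e^V .$$

*Step 2: Limit laws of $U$.* Let $\Lambda$ be $nm$ or $n(1+X)m$. We have $|k|\lesssim\eta_\varepsilon$ almost everywhere, so the first quantity in (4.4) is $O(\eta_\varepsilon^2b_\varepsilon)$.

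The Cauchy–Schwarz inequality gives $\langle k(t,\cdot),h\rangle^2\le k(t,t)\langle h,\Sigma h\rangle$ for all $h$. Hence $\|k(t,\cdot)\|^2\lesssim n\varepsilon$, and the second quantity is $O(n\varepsilon b_\varepsilon)$.

The third quantity is the trace of the fourth power of $\Sigma$ or of $\sqrt{1+X}\,\Sigma\sqrt{1+X}$. It is therefore $O((n\varepsilon)^2b_\varepsilon)$. Finally, by (2.4),
$$\mathbf E\Big|\iint k^2\,d\Lambda^{\otimes2}-\operatorname{tr}\Sigma^2\Big|\lesssim\sqrt{\eta_\varepsilon}\,b_\varepsilon\to0 .$$

It follows that $U\Rightarrow\mathcal N(0,4V)$ under $\mathsf Q$. Passing to almost surely convergent subsequences, we get the same limit for the first term of (4.2) given $Z$, and hence unconditionally. The second term of (4.2) tends to 0 and the third tends to $2V$, both in $L^2$. So $U/2$ converges to $\mathcal N(0,V)$ under $\mathsf Q$ and to $\mathcal N(V,V)$ under $\mathsf P$, as required. ∎

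## 5. Thresholds and Correlation Dimensions

For every finite measure $\vartheta$,
$$\sum_j\vartheta(I_j)^2\le\mathcal C_\varepsilon(\vartheta)\le\mathcal C_{2\varepsilon}(\vartheta)\le\sum_{|i-j|\le2}\vartheta(I_i)\vartheta(I_j)\le5\sum_j\vartheta(I_j)^2. \tag{5.1}$$

*Proof of Theorem 2.7.* Under Hypothesis 2.3, $m$ is comparable to Lebesgue measure on $[0,T]$, and $q_t$ can be chosen comparable to the law of $t-L$ with $L\sim\nu$. Therefore $c_\varepsilon(t,t')\asymp r_\varepsilon(t-t')$, where $r_\varepsilon(x)=\rho([x-\varepsilon,x+\varepsilon])$. This gives
$$a_\varepsilon\asymp n\,\mathcal C_\varepsilon(\nu),\qquad\eta_\varepsilon\asymp\mathcal C_\varepsilon(\nu),\qquad b_\varepsilon\asymp n^2B_T,$$
where $B_T=\int_{-T}^T(T-|x|)\,r_\varepsilon(x)^2dx$. Part (i) follows from Theorem 3.1. The claim about (2.1) follows because $\mathcal C_\varepsilon(\nu)\to\sum_x\nu(\{x\})^2$.

Next we show that the order of $B_T$ does not depend on $T$. In the model with $\lambda\equiv1$ and $\nu(s,\cdot)\equiv\nu$, the process $X$ is stationary, and Proposition 2.5(i) gives
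$$B_T\asymp\mathbf E\Big(\int_0^TX(t)X'(t)\,dt\Big)^2 .$$
Minkowski's inequality then yields $B_{2T}\lesssim B_T$. Since $B_T$ increases with $T$, any two of these quantities are comparable, uniformly in $\varepsilon$. For $\varepsilon\le1/2$,
$$B_{1/2}\le\int\rho_1([x-\varepsilon,x+\varepsilon])^2\,dx\le B_3 .$$
The middle term equals $\iint(2\varepsilon-|x-y|)_+\,\rho_1(dx)\rho_1(dy)$, which is $\asymp\varepsilon\,\mathcal C_\varepsilon(\rho_1)$ by (5.1). Part (ii) follows from Theorem 4.1.

The bound $b_\varepsilon\lesssim n\varepsilon a_\varepsilon$ gives $\dim_2\rho_1\ge\dim_2\nu$. If $\nu$ has bounded support, the argument above applies to $\rho$ itself. In that case we use $\mathcal C_\varepsilon(\rho)=\mathcal C_\varepsilon(\nu*\nu)$. ∎

**The entries of Table 1.** If $\nu$ has an atom, then $\rho$ has an atom at 0, and both dimensions vanish. If $\nu$ has a square-integrable density, then $\rho$ has a bounded density, and both dimensions equal 1.

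For a gamma density $\ell$ of shape $\tau$, the density of $\rho$ is $\int\ell(r)\ell(r+|x|)\,dr$. On $[-1,1]$ it is of order $|x|^{2\tau-1}$, $\log(2/|x|)$ or $1$, according as $\tau<\frac12$, $\tau=\frac12$ or $\tau>\frac12$. Hence $\mathcal C_\varepsilon(\nu)$ is of order $\varepsilon^{2\tau}$, $\varepsilon\log(1/\varepsilon)$ or $\varepsilon$. Repeating the computation for $\rho_1$ shows that $\mathcal C_\varepsilon(\rho_1)$ is of order $\varepsilon^{4\tau}$, $\varepsilon\log(1/\varepsilon)$ or $\varepsilon$, according as $\tau<\frac14$, $\tau=\frac14$ or $\tau>\frac14$.

By (5.1), a law with i.i.d. base-$N$ digits of distribution $p$ has dimension $-\log_N\sum_ip_i^2$. Up to scaling, the Cantor law has ternary digits uniform on $\{0,1\}$. Its convolution square has digit distribution $(\frac14,\frac12,\frac14)$, and so has dimension $\log_3(8/3)$.

**Remark 5.1.** The quenched threshold does not determine the annealed one. In base 7, uniform digits on $\{0,1,2\}$ and on $\{0,1,3\}$ both give $\beta_{\rm que}=\log_73$. The respective convolution squares have dimensions $\log_7(81/19)$ and $\log_7(81/15)$.

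**Remark 5.2.** The queue of [11] starts empty, has a positive continuous $\lambda$ on $[0,T]$, and has service densities $\ell_s(r)\asymp1\wedge r^{-1-\alpha}$. Then $m(dt)\asymp t\,dt$, and $q_t$ has a density of order $1/t$ on $[0,t]$. Hence $\operatorname{tr}K<\infty$, so $a_\varepsilon\asymp n\varepsilon$ and $b_\varepsilon\asymp(n\varepsilon)^2$. Under Hypothesis 2.1, both thresholds therefore equal 1 for every $\alpha>0$. The case $\beta=1$ is described by Theorems 3.2(i) and 4.5.

## 6. Summary and Future Work

For Markov environments with a spectral gap, we have determined when the output of a Cox/$G_t$/∞ queue is asymptotically indistinguishable from its homogenized version. In the nearly homogeneous case, the quenched answer depends on near-coincidences of two service times. The annealed answer depends on near-coincidences of two differences of service times.

Three questions are left open. We have not computed the critical distances when the service law has atoms. Quenched separation is proved in probability only. Finally, our estimates do not cover environments with long-range dependence.

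## Appendix A. Proof of Lemma 2.4: Estimates on the Environment

In (i), (ii) and (iv) we rescale time so that $\varepsilon=1$.

*Proof of (i).* Choose an integer $l$ such that $S=S_l$ has norm at most $\frac12$ on centered functions. Merging the blocks in groups of $l$ multiplies $f_*$ and $w$ by at most $l$, so we may work with blocks of length $l$. By bounded convergence, we may assume that $f$ is carried by the blocks $1,\dots,N$.

On complex $L^2(\pi)$, with norm $\|\cdot\|_\pi$, define
$$T_jh=\mathbf E\big[(e^{zF_j}-1)\,h(Z_{(j+1)l})\mid Z_{jl}=\cdot\,\big].$$
The Markov property gives $\mathbf Ee^{zF}=\pi\big((S+T_1)\cdots(S+T_N)1\big)$. Let $|z|f_*\le2\delta$, and put $s_j=|z|(\mathbf EF_j^2)^{1/2}\lesssim\delta$. Since $|zF_j|\lesssim\delta$ and $\mathbf EF_j=0$,
$$\|T_j\|_{\rm op}\lesssim\delta,\qquad\|T_j1\|_\pi\lesssim s_j,\qquad|\pi(T_j1)|\lesssim s_j^2,\qquad|\pi(T_jh)|\lesssim s_j\|h\|_\pi .$$
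Starting from $h_{N+1}=0$, define numbers $r_j$ and centered functions $h_j$ by
$$(S+T_j)(1+h_{j+1})=r_j\,(1+h_j).$$
For small $\delta$, backward induction gives $\|h_j\|_\pi\le1$, together with
$$|r_j-1|\le Cs_j\big(s_j+\|h_{j+1}\|_\pi\big)\le C\delta,\qquad\|h_j\|_\pi\le\tfrac34\|h_{j+1}\|_\pi+Cs_j .$$
Young's convolution inequality yields $\sum\|h_j\|_\pi^2\lesssim\sum s_j^2=|z|^2w$. Consequently $\varphi(z)=\sum_j\log r_j$ is an analytic logarithm of $\mathbf Ee^{zF}$ on the disc $|z|f_*\le2\delta$, and $|\varphi(z)|\lesssim|z|^2w$ there.

The function $\varphi(z)/z^2$ is thus analytic and bounded by $Cw$. Its value at 0 is $\frac12\mathbf EF^2$, which gives the first claim. The Schwarz lemma gives the second.

*Proof of (ii).* The blocks with $|f|(I_j)>\delta$ contribute at most $C\delta^{-1}\sum_j|f|(I_j)^2$ to $|F|$, deterministically. Apply (i) with $z=1$ to the remaining blocks, using $w\lesssim\sum_j|f|(I_j)^2$.

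*Proof of (iii).* The two bounds follow from (i), (ii) and the inequality $|f|(I_j)^2\le\varepsilon\int_{I_j}g^2$. For the measure $\varepsilon^{-1/2}g\,ds$, the same inequality gives $f_*\to0$ and $w=O(1)$. Moreover,
$$\varepsilon^{-1}\mathbf EF^2=\int R(r)\int g(s)g(s+\varepsilon r)\,ds\,dr\to\sigma^2\|g\|_2^2 .$$
Apply (i) with imaginary $z$.

*Proof of (iv).* Let $\chi=\psi/\bar\psi-1$ and $R_{ij}=R(t_i-t_j)$. For $t_1\le\dots\le t_4$,
$$\mathbf E\prod_i\xi_{t_i}=\pi\big(\chi S_{t_2-t_1}\chi S_{t_3-t_2}\chi S_{t_4-t_3}\chi\big).$$
Split the middle operator as $\pi+(S_{t_3-t_2}-\pi)$. Since $\pi(\chi)=0$, we may also subtract $\pi$ from the two outer operators. The moment is therefore $R_{12}R_{34}+O(e^{-\gamma(t_4-t_1)})$. The products $R_{13}R_{24}$ and $R_{14}R_{23}$ are $O(e^{-\gamma(t_4-t_1)})$ as well, and hence so is the fourth cumulant. For times in any order, it follows that
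$$\big|\operatorname{Cov}(\xi_{t_1}\xi_{t_2},\xi_{t_3}\xi_{t_4})\big|\le|R_{13}R_{24}|+|R_{14}R_{23}|+Ce^{-\gamma(\max t_i-\min t_i)} .$$
Taking suprema over blocks gives a symmetric matrix indexed by $\mathbb Z^2$ with bounded row sums. Schur's test concludes the proof. ∎

## Appendix B. Proof of Proposition 2.5: Trace Estimates

*Proof of (i).* Inequality (2.3) gives $\operatorname{tr}\Sigma\lesssim\operatorname{tr}M$ and $\operatorname{tr}\Sigma^2\le\operatorname{tr}(\Theta M\Theta M)\lesssim\operatorname{tr}M^2$. Since $\sum_jq^j(t)q^j(t')\le c_\varepsilon(t,t')$, we also have $\operatorname{tr}M\le a_\varepsilon$ and $\operatorname{tr}M^2\le b_\varepsilon$. It remains to bound $a_\varepsilon$ and $b_\varepsilon$ in terms of $\Sigma$.

Right-continuity of $Z$ makes $S_t$ strongly continuous on $L^2(\pi)$, so $R$ is continuous. Its Fourier transform is nonnegative and continuous, and equals $\sigma^2>0$ at the origin. The function $\phi(x)=(\sin(hx)/(hx))^2$ has a bounded nonnegative Fourier transform supported in $[-2h,2h]$. So for small $h$ and $c$, the function $R-c\phi$ is positive definite, while $\phi\ge\frac12\mathbf 1_{[-1,1]}$. Put
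$$k_\phi(t,t')=\iint\phi\Big(\frac{s-s'}{\varepsilon}\Big)\,q_t(ds)\,q_{t'}(ds')\ \ge\ \tfrac12c_\varepsilon(t,t').$$
The kernels $k\pm ck_\phi$ are positive semidefinite. In particular $k\ge ck_\phi$ on the diagonal, so $\operatorname{tr}\Sigma\gtrsim a_\varepsilon$. By the Schur product theorem, $k^2-c^2k_\phi^2$ is also positive semidefinite, so its integral against $m\otimes m$ is nonnegative. Hence $\operatorname{tr}\Sigma^2\gtrsim b_\varepsilon$.

*Proof of (ii) and (iii).* By Lemma 2.4(iii),
$$\langle h,\Sigma h\rangle=\mathbf E\langle h,X\rangle^2\lesssim n^2\varepsilon\|A^*h\|_2^2\lesssim n\varepsilon\|h\|^2 .$$
Let $P_\varepsilon$ be the projection of $L^2(\mathbb R)$ onto the closed span of the orthonormal system $\varepsilon^{-1/2}\mathbf 1_{I_j}$. In this system $P_\varepsilon KP_\varepsilon$ has matrix $M/(n\varepsilon)$. Thus $\|M\|_{\rm op}\lesssim n\varepsilon$. The bound on $b_\varepsilon$ follows because $M$ is positive semidefinite.

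The trace and the Hilbert–Schmidt norm of $P_\varepsilon KP_\varepsilon$ are at most those of $K$. Since $P_\varepsilon\to I$ strongly, Fatou's lemma in a fixed orthonormal basis gives the matching lower limits.

*Proof of (iv).* Both variables are quadratic forms as in Lemma 2.4(iv). For $\|X\|^2$ the block masses are $M_{ij}$. For $\langle X,\Sigma X\rangle$ they are at most $(M\Theta M)_{ij}$, by (2.3). Finally,
$$\|M\Theta M\|_{HS}^2\lesssim\|M\|_{\rm op}^2\operatorname{tr}M^2\lesssim(n\varepsilon)^2b_\varepsilon .\qquad∎$$

## References

[1] D. Anderson, J. Blom, M. Mandjes, H. Thorsdottir, K. De Turck. A functional central limit theorem for a Markov-modulated infinite-server queue. *Methodol. Comput. Appl. Probab.* 18 (2016).

[2] M. Bloch. Covert communication over noisy channels: a resolvability perspective. *IEEE Trans. Inform. Theory* 62 (2016).

[3] B. Cadre, G. Massiot, L. Truquet. A nonparametric test for Cox processes. arXiv:1603.06786.

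[4] P. Cheridito. Mixed fractional Brownian motion. *Bernoulli* 7 (2001).

[5] M. Heemskerk, J. van Leeuwaarden, M. Mandjes. Scaling limits for infinite-server systems in a random environment. *Stoch. Syst.* 7 (2017).

[6] Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.

[7] S. Janson. Random regular graphs: asymptotic distributions and contiguity. *Combin. Probab. Comput.* 4 (1995).

[8] G. Last, M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.

[9] P. Lezaud. Chernoff-type bound for finite Markov chains. *Ann. Appl. Probab.* 8 (1998).

[10] Y. Liu, H. Honnappa, S. Tindel, N. K. Yip. Infinite server queues in a random fast oscillatory environment. *Queueing Syst.* 98 (2021).

[11] Y. Liu, H. Honnappa, S. Tindel, N. K. Yip. Diffusion approximations for Cox/$G_t$/∞ queues in a fast oscillatory random environment. arXiv:2108.12890.

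[12] N. Mirasol. The output of an M/G/∞ queuing system is Poisson. *Oper. Res.* 11 (1963).

[13] G. Peccati, M. Taqqu. Central limit theorems for double Poisson integrals. *Bernoulli* 14 (2008).

[14] A. Perry, A. Wein, A. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46 (2018).

[15] A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[16] W. Whitt. Departures from a queue with many busy servers. *Math. Oper. Res.* 9 (1984).

[17] Z. Zheng, H. Honnappa, P. Glynn. Approximating systems fed by Poisson processes with rapidly changing arrival rates. *Oper. Res.* (2021). Numbering as in arXiv:1807.06805.
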